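\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks

\title{A Best-of-All-Worlds Algorithm for Constrained MDPs\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider \emph{online learning} in episodic \emph{constrained Markov decision processes} (CMDPs) with $T$ episodes of length $L$, unknown transitions, adversarial rewards, and \emph{bandit} feedback. We give one algorithm that has the following three guarantees without knowing how the constraints are generated. With \emph{stochastic} constraints, regret and positive violation are $\tO(\sqrt T)$, and Slater's condition is not needed. With \emph{adversarial} constraints of Slater margin $\rho\ge0$, the algorithm earns a fraction $\rho/(L+\rho)$ of the unconstrained optimum, and both the additive loss and the violation are $\tO(\sqrt T)$ \emph{uniformly in $\rho$}. Earlier algorithms either pay $\sqrt T/\rho^2$ or need a margin at every state-action pair that a safe policy visits. With constraints at an unknown distance $C$ from stationarity, the regret is $\tO(\sqrt T+C/\ov\rho)$ and the positive violation is $\tO(\sqrt T+C)$, where $\ov\rho\ge\rho$ is the margin of the average constraints. The previous regret bound was $\tO(\sqrt T+C\sqrt T)$, even with a single state. We also prove that neither the fraction nor the term $C/\ov\rho$ can be improved, the latter up to a logarithmic factor.
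\end{abstract}

\section{Introduction}

A \emph{constrained Markov decision process} (CMDP)~\citep{altman} describes an agent that collects rewards while keeping several costs under control, such as spending or risk. In the online version of the problem the agent starts with no knowledge of the environment. It is evaluated on its \emph{regret} and on the \emph{constraint violation} accumulated over $T$ episodes.

What can be achieved depends on how the constraints are generated. If they are \emph{stochastic}, both quantities can be of order $\sqrt T$. If they are \emph{adversarial}, the two cannot both be sublinear~\citep{mannor}, and one aims at a fraction of the optimal reward. \citet{germano} gave the first \emph{best-of-both-worlds} algorithm for CMDPs. Let $L$ be the length of an episode and $\rho$ the margin in Slater's condition. Under full feedback, and for $\rho\gtrsim T^{-1/8}$, their algorithm has violation $\tO(\sqrt T/\rho^2)$. Up to a loss of the same order, it earns the optimum under stochastic constraints and a fraction $\rho/(L+\rho)$ of it under adversarial ones. For smaller $\rho$ they prove $\tO(T^{3/4})$ bounds in the stochastic case.

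Later work improved this result but left two gaps. The first concerns the margin. \citet{policy} moved to bandit feedback and kept the factor $1/\rho^2$. \citet{beyond} removed this factor, and also bounded the \emph{positive} violation in the stochastic case, where episodes cannot compensate for each other. Their adversarial guarantee, however, replaces $\rho$ by a \emph{pointwise} margin $\rho_{\rm pw}$, which asks for slack at every state-action pair that the safe policy can visit. One unavoidable step of zero cost rules out such slack, even when $\rho=L-1$.

The second gap lies between the two worlds, where the constraints are at a total distance $C$ from a stationary sequence. Under bandit feedback, regret $\tO(\sqrt T+C)$ is known only if the rewards are nearly stationary too~\citep{nonstat}. With adversarial rewards the best bound is $\tO(\sqrt T+C\sqrt T)$, proved for a single state by \citet{truly}. It is vacuous as soon as $C\ge\sqrt T$.

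In this paper we close both gaps with one primal-dual algorithm, which uses bandit feedback and is given neither the margin nor $C$. Under stochastic constraints it keeps $\tO(\sqrt T)$ regret and positive violation without Slater's condition (Theorem~\ref{thm:stoc}). Under adversarial constraints it earns a fraction $\rho/(L+\rho)$ of the \emph{unconstrained} optimum for the original margin $\rho$, with additive loss and violation $\tO(\sqrt T)$ independent of $\rho$ (Theorem~\ref{thm:adv}). In between, corruption up to order $\sqrt T$ costs nothing, and larger corruption gives regret $\tO(LC/\ov\rho)$, where $\ov\rho$ is the margin of the average constraints (Theorem~\ref{thm:corr}). Theorems~\ref{thm:lb1} and~\ref{thm:lb2} give matching lower bounds for the fraction and for the price of corruption.

The algorithm has three ingredients. The Lagrange multipliers are updated multiplicatively and are halved whenever they cross a moving ceiling. This adapts ideas of \citet{sinha} and \citet{yu} from full-information convex optimization. One extra multiplier is \emph{gated}: it acts only when the next policy is predicted to have no slack. It is charged the observed cost rather than the predicted one, so wrong predictions never penalize a feasible comparator. Finally, the primal player has small regret \emph{separately at every scale} of the multipliers. The analysis can then compare it with the optimal policy when the multipliers are small and with a safe policy when they are large.

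Table~\ref{tab} compares the guarantees. Appendix~\ref{app:rel} discusses related works and the origin of each tool.

\begin{table}[ht]
\caption{Dependence on $T$, $\rho$, and $C$, up to logarithms. All rows but the first use bandit feedback. A dash marks a regime that is not the focus of the work. $^+$Also bounds the positive violation. $^u$Fraction of the unconstrained optimum. $^\dagger$Dependence on the margin omitted; $C_r$ is the corruption of the rewards. $^\ddagger$Single state.}
\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c|c}
\toprule
& stochastic: & adversarial: & adversarial: & corrupted:\\
& regret, violation & fraction & loss, violation & regret\\
\midrule
\citet{germano} & $\min\{\sqrt T/\rho^2,T^{3/4}\}$ & $\rho/(L+\rho)$ & $\sqrt T/\rho^2$ & --\\
\citet{policy} & $\min\{\sqrt T/\rho^2,T^{3/4}\}$ & $\rho/(L+\rho)$ & $\sqrt T/\rho^2$ & --\\
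\citet{beyond} & $\sqrt T\ ^+$ & $\rho_{\rm pw}/(1+\rho_{\rm pw})\ ^u$ & $\sqrt T$ & --\\
\citet{nonstat}$^\dagger$ & $\sqrt T+C_r\ ^+$ & -- & -- & $\sqrt T+C+C_r\ ^+$\\
\citet{truly}$^{\dagger\ddagger}$ & $\sqrt T\ ^+$ & -- & -- & $\sqrt T+C\sqrt T\ ^+$\\
\midrule
This work & $\sqrt T\ ^+$ & $\rho/(L+\rho)\ ^u$ & $\sqrt T$ & $\sqrt T+C/\ov\rho\ ^+$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $[a..b]$ for the integers from $a$ to $b$, $[b]:=[1..b]$, and $[x]^+:=\max\{x,0\}$.

\subsection{Constrained Markov Decision Processes}

A CMDP $M$ has a finite state space $X$, a finite action space $A$, and an unknown transition function $P$. As usual, it is \emph{loop-free}: $X$ is the disjoint union of layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and transitions go from each layer to the next. State-action pairs always involve non-terminal states. Episode $t\in[T]$ proceeds as follows.
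\begin{enumerate}
\item Knowing the past, the environment picks a distribution. From it, it draws a reward vector $r_t\in[0,1]^{X\times A}$ and a matrix $G_t$ whose columns are $m$ cost vectors $g_{t,i}\in[-1,1]^{X\times A}$.
\item Without seeing them, the learner picks a policy $\pi_t$. A trajectory from $x_0$ is generated by $\pi_t$ and $P$ with fresh randomness. We let $I_t\in\{0,1\}^{X\times A}$ indicate the $L$ visited pairs.
\item The learner observes the trajectory, and the rewards and costs of the visited pairs only.
\end{enumerate}
Let $\cF_t$ be generated by the past and by the distribution picked at episode $t$, and let $\cF_t^+$ include $(r_t,G_t)$ as well. Set $\ov G_t:=\E[G_t\mid\cF_t]$, with columns $\ov g_{t,i}$. The constraints are \emph{stochastic} if $\ov G_t$ is the same fixed matrix for all $t$. They are \emph{adversarial} if no assumption is made. The adversarial model of \citet{germano} is the noiseless case $\ov G_t=G_t$.

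\subsection{Occupancy Measures}

The \emph{occupancy measure} $q^{P',\pi}(x,a,x')$ is the probability that a trajectory generated by $\pi$ and $P'$ contains the transition $(x,a,x')$. Its marginals are denoted by $q(x,a)$ and $q(x)$. Inner products and norms refer to the state-action marginal, so that $\|q\|_1=L$. Occupancy measures are exactly the nonnegative unit flows from $x_0$ to $x_L$, and such a flow $q$ is generated by $\pi^q(a|x)=q(x,a)/q(x)$ and $P^q(x'|x,a)=q(x,a,x')/q(x,a)$~\citep{rosenberg}. We let $\Delta(M)$ be the set of occupancy measures under $P$, and $q_t:=q^{P,\pi_t}$.

\subsection{Offline CMDPs Optimization}

Let $\ov r:=\frac1T\sum_t r_t$ and $\ov G:=\frac1T\sum_t\ov G_t$, with columns $\ov g_i$. Our two baselines are\footnote{For i.i.d.\ rewards, \citet{germano} take $\ov r$ to be the mean. By Hoeffding's inequality, with probability $1-\delta$ this changes $T$ times either baseline by at most $L\sqrt{T\ln(2|X||A|/\delta)/2}$.}
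\[
\OPT_{\ov r,\ov G}:=\max\{\ov r^\top q: q\in\Delta(M),\ \ov G^\top q\le 0\},\qquad
\OPT_{\ov r}:=\max\{\ov r^\top q: q\in\Delta(M)\}.
\]
When the first program is feasible, $q^*$ denotes an optimal solution.

\subsection{Cumulative Regret and Constraint Violation}

Let $v_t(q):=\max_{i}\ov g_{t,i}^\top q$. The \emph{regret} against $q$, the \emph{violation}, and the \emph{positive violation} are
\[
R_T(q):=\sum_{t=1}^T r_t^\top(q-q_t),\qquad
V_T:=\max_{i\in[m]}\sum_{t=1}^T g_{t,i}^\top q_t,\qquad
V_T^+:=\sum_{t=1}^T[v_t(q_t)]^+ .
\]
We write $R_T:=R_T(q^*)=T\,\OPT_{\ov r,\ov G}-\sum_t r_t^\top q_t$.

\subsection{Feasibility Parameters}

We use the per-episode margin and the average margin,
\[
\rho:=\max_{q\in\Delta(M)}\min_{t\in[T]}-v_t(q),\qquad
\ov\rho:=\max_{q\in\Delta(M)}\min_{i\in[m]}-\ov g_i^\top q,
\]
with maximizers $q^\circ$ and $\ov q^\circ$. They satisfy $\rho\le\ov\rho\le L$. In both of their settings, $\rho$ is the parameter of \citet{germano}. \citet{beyond} use instead
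\[
\rho_{\rm pw}:=\max_{q\in\Delta(M)}\ \min_{(x,a):q(x,a)>0}\ \min_{t,i}-g_{t,i}(x,a).
\]
In the noiseless case $\rho\ge L\rho_{\rm pw}$, so $\rho/(L+\rho)$ is never smaller than their fraction. If all actions cost $0$ at $x_0$ and some action costs $-1$ at every other state, their fraction is $0$, while $\rho/(L+\rho)=(L-1)/(2L-1)$.

The \emph{infeasibility} of $q$ is $D(q):=\sum_t[v_t(q)]^+$, and $D^*:=\min_{q\in\Delta(M)}D(q)$. Thus $D^*=0$ exactly when $\rho\ge0$. Finally, the \emph{corruption} is
\[
C:=\sum_{t=1}^T\xi_t,\qquad \xi_t:=\sum_{h=0}^{L-1}\ \max_{x\in X_h,\,a\in A,\,i\in[m]}\big|\ov g_{t,i}(x,a)-\ov g_i(x,a)\big|.
\]
By the triangle inequality, replacing $\ov G$ with any other fixed matrix reduces $C$ by at most a factor of two. Hence $C$ is at most $2m$ times the $\ell_1$ corruption levels of \citet{nonstat,truly}. Each layer carries unit mass, so
\begin{equation}\label{eq:xi}
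v_t(q^*)\le\xi_t,\qquad v_t(\ov q^\circ)\le-\ov\rho+\xi_t,\qquad D^*\le D(q^*)\le C\qquad\text{whenever }\ov\rho\ge0 .
\end{equation}

\section{Constrained MDP Optimization Algorithm}\label{sec:alg}

We call our algorithm \emph{gated primal-dual online policy search} (GPD-OPS). Given $\delta\in(0,1)$, its parameters are
\begin{gather*}
\iota:=2\ln\frac{200\,m|X||A|T}{\delta},\qquad K:=\lceil\log_2(48T)\rceil,\\
\cE:=45L|X|\iota\sqrt{|A|T}+900L|X|^3|A|\iota^2,\qquad B:=32\cE .
\end{gather*}
All our bounds are stated in terms of $\cE$. Up to logarithms, its leading term is the regret bound of \citet{jin} for \emph{unconstrained} adversarial MDPs. We have not optimized the constants.

\subsection{GPD-OPS Algorithm}

\paragraph{Scales} For $k\in[0..K]$, let $p_k:[0,\infty)\to[0,1]$ equal $1$ at $2^k$ and $0$ at the other points of $\{1,2,4,\dots,2^K\}$. It is linear between consecutive points of this set, and constant on $[0,1]$ and on $[2^K,\infty)$. Then $\sum_kp_k=1$ and, for $\Lambda\le 2^K$,
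\begin{equation}\label{eq:support}
p_k(\Lambda)>0\quad\Longrightarrow\quad \Lambda<2^{k+1},\ \text{ and }\ \Lambda>2^{k-1}\text{ if }k\ge1 .
\end{equation}
For $\Lambda\le2^K$, the weight vector $\omega(\Lambda)$ has entries $\omega_k(\Lambda):=p_k(\Lambda)(1+\Lambda)/(3\cdot2^k)\in[0,1]$. The primal player of Section~\ref{sec:primal} provides a continuous map $\texttt{MIX}_t$ from nonzero weight vectors to occupancy measures.

\paragraph{Predictions} We let $\wh g_{t,i}(x,a)$ be the average of the $i$-th costs observed at $(x,a)$ before episode $t$, or $0$ if there are none.

\begin{algorithm}[ht]
\caption{GPD-OPS}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $X$, $A$, $m$, $\delta$
\State Initialize the primal player; $\lambda_{1,i}\gets\frac1{m+1}$ for $i\in[m]$; $\mu_1\gets\frac1{m+1}$; $U_1\gets1$
\For{$t=1$ to $T$}
\State For $s\in[0,1]$, let $\wh q_t(s):=\texttt{MIX}_t\big(\omega(\|\lambda_t\|_1+s\mu_t)\big)$ and $\phi_t(s):=\max_i\wh g_{t,i}^\top\wh q_t(s)$
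\State $s_t\gets0$ if $\phi_t(0)\le0$; else $s_t\gets1$ if $\phi_t(1)\ge0$; else $s_t\gets$ a root of $\phi_t$ \label{line:gate}
\State $\wh q_t\gets\wh q_t(s_t)$; \ $i_t\gets\arg\max_i\wh g_{t,i}^\top\wh q_t$; \ $y_t\gets\lambda_t+s_t\mu_t\mathbf e_{i_t}$; \ $\Lambda_t\gets\|y_t\|_1$
\State Play $\pi_t=\pi^{\wh q_t}$ and compute the trajectory costs $c_t\gets G_t^\top I_t$
\State Update the primal player with weights $\omega_t=\omega(\Lambda_t)$ and loss $\ell_t=\frac12\mathbf 1+\frac{G_ty_t-r_t}{2(1+\Lambda_t)}$
\State $\lambda'_{t,i}\gets\lambda_{t,i}(1+c_{t,i}/B)$ for $i\in[m]$; \ $\mu'_t\gets\mu_t(1+s_tc_{t,i_t}/B)$ \label{line:dual}
\If{$\|\lambda'_t\|_1+\mu'_t>U_t$}
\State $(\lambda_{t+1},\mu_{t+1})\gets\frac12(\lambda'_t,\mu'_t)$; \ $U_{t+1}\gets\min\{2U_t,2^K\}$ \label{line:halve}
\Else
\State $(\lambda_{t+1},\mu_{t+1})\gets(\lambda'_t,\mu'_t)$; \ $U_{t+1}\gets U_t$
\EndIf
\EndFor
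\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} keeps one multiplier $\lambda_{t,i}$ per constraint, a gated multiplier $\mu_t$, and a ceiling $U_t$. The \emph{gate} $s_t$ decides how much of $\mu_t$ is added to the constraint that looks most violated; $\mathbf e_i$ is the $i$-th unit vector. The loss $\ell_t$ has entries in $[0,1]$ and is needed only at the visited pairs. Since $|c_{t,i}|\le L\le B/2$, the multipliers stay positive, and by induction
\begin{equation}\label{eq:ceiling}
\Lambda_t\le W_t:=\|\lambda_t\|_1+\mu_t\le U_t\le2^K .
\end{equation}

The gate changes the policy, and the policy changes the prediction, so Line~\ref{line:gate} solves a one-dimensional fixed-point problem. The root exists by continuity. It is also easy to find, because $\phi_t(s)$ has the sign of a piecewise linear function with $\mathcal O(mK)$ pieces (see Equation~\eqref{eq:mix}). In all three cases,
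\begin{equation}\label{eq:gate}
s_t\phi_t(s_t)=[\phi_t(s_t)]^+ .
\end{equation}

\section{Adversarial MDP Optimization Algorithm}\label{sec:primal}

The primal player is a weighted version of UOB-REPS~\citep{jin}, which we call W-UOB-REPS. It keeps one occupancy measure per scale, together with a probability distribution over the scales.

\subsection{W-UOB-REPS Algorithm}

\paragraph{Transitions Confidence Set} Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$. Set $N_t^+:=\max\{1,N_t\}$ and $\beta_t(x,a):=\iota/N^+_t(x,a)$. Let $\ov P_t$ be the empirical transition function, taken uniform over the next layer at unvisited pairs. The confidence set consists of the loop-free transition functions
\[
\cP_t:=\Big\{P':\ \Big|\sqrt{P'(x'|x,a)}-\sqrt{\ov P_t(x'|x,a)}\Big|\le2\sqrt{\beta_t(x,a)}\quad\forall(x,a,x')\Big\}.
\]
Each transition probability is confined to an interval, so the set $\Delta(\cP_t)$ of the corresponding occupancy measures is a polytope. The decision space is the polytope
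\[
\mathcal Z_t:=\Big\{(\theta_kq^{(k)})_{k=0}^K:\ q^{(k)}\in\Delta(\cP_t),\ \theta_k\ge0,\ \textstyle\sum_k\theta_k=1\Big\}.
\]
The iterate is $z_t=(z_{t,k})_k\in\mathcal Z_t$, with masses $\theta_{t,k}=\|z_{t,k}\|_1/L$. We define
\begin{equation}\label{eq:mix}
\texttt{MIX}_t(\omega):=\frac{\sum_k\omega_kz_{t,k}}{\sum_k\omega_k\theta_{t,k}}\in\Delta(\cP_t).
\end{equation}

\paragraph{Initialization} We set $z_{1,k}(x,a,x'):=1/\big((K+1)|X_h||A||X_{h+1}|\big)$ for $x\in X_h$ and $x'\in X_{h+1}$.

\paragraph{Update} Let $\eta:=\sqrt{L\iota/(|X||A|T)}$ and $u_t(x,a):=\max_{P'\in\cP_t}q^{P',\pi_t}(x,a)$. After playing the policy of $\wh q_t=\texttt{MIX}_t(\omega_t)$, the algorithm computes
\begin{gather*}
\wh\ell_t(x,a):=\frac{\ell_t(x,a)I_t(x,a)}{u_t(x,a)+\eta},\qquad
\tilde\ell_{t,k}(x,a):=\omega_{t,k}\wh\ell_t(x,a)+(1-\omega_{t,k})\frac{\wh\ell_t^\top\wh q_t}{L},\\
z_{t+1}:=\arg\min_{z\in\mathcal Z_{t+1}}\ \eta\sum_k\tilde\ell_{t,k}^\top z_k+\KL(z\|z_t).
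\end{gather*}
Here $\KL(z\|z')=\sum(z\ln(z/z')-z+z')$, summed over all $(k,x,a,x')$. Every $\mathcal Z_t$ contains a point with positive entries, so all iterates have positive entries and \eqref{eq:mix} is well defined. As in UOB-REPS, $u_t$ is computed by dynamic programming, and the update is a convex program of polynomial size.

\subsection{Weighted Regret}

The following notion takes the place of the interval regret used by \citet{germano}.

\begin{definition}[Weighted regret]
For $k\in[0..K]$ and $q\in\Delta(M)$, let $R^{\mathsf P}_k(q):=\sum_{t=1}^T\omega_{t,k}\,\ell_t^\top(I_t-q)$.
\end{definition}

\begin{theorem}\label{thm:primal}
Let $\omega_t\in[0,1]^{K+1}\setminus\{0\}$ be $\cF_t$-measurable and let $\ell_t\in[0,1]^{X\times A}$ be $\cF_t^+$-measurable. With probability at least $1-\delta$, W-UOB-REPS satisfies $R^{\mathsf P}_k(q)\le\cE$ for all $k\in[0..K]$ and all $q\in\Delta(M)$.
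\end{theorem}

The proof is in Appendix~\ref{app:primal}.

\section{Theoretical Results}\label{sec:results}

All the upper bounds of this section hold together on one event $E$ of probability at least $1-\delta$, defined in Appendix~\ref{app:events}. Omitted proofs are in Appendix~\ref{app:results}. We begin with a result that makes no assumption on the constraints. Let $H$ be the number of \emph{halvings}, that is, of executions of Line~\ref{line:halve}.

\begin{theorem}\label{thm:master}
On $E$, GPD-OPS satisfies $H\le K+D^*/(16\cE)$. Moreover:
\begin{enumerate}
\item[(i)] $R_T(q)\le48\cE$ for every $q\in\Delta(M)$ with $D(q)\le2\cE$;
\item[(ii)] $V_\tau\le33\iota\cE+2D^*$ for every $\tau\in[T]$;
\item[(iii)] $V_T^+\le34\iota\cE+2D^*+8\iota C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The penalty $y_t^\top c_t$ is exactly $B$ times the change of $W_t$ in Line~\ref{line:dual}. The penalties therefore telescope, except that a halving at ceiling $U$ leaves a surplus of at least $BU/2$. This surplus pays for the primal regret at the next scale, which gives (i). Once $U$ is of order $T$, the surplus exceeds all the reward that can be collected, so further halvings occur only if every comparator is infeasible. Each halving adds $\mathcal O(B)$ to the violation, which gives (ii). The same argument applied to $\mu_t$ bounds the cost of the gated episodes. By \eqref{eq:gate}, this is the positive violation up to the prediction error.
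\end{proof}

\subsection{Stochastic Constraints Setting}

\begin{theorem}\label{thm:stoc}
Suppose that the constraints are stochastic and feasible. With probability at least $1-\delta$, GPD-OPS attains
\[
R_T\le48\cE,\qquad V_T\le33\iota\cE,\qquad V_T^+\le34\iota\cE .
\]
\end{theorem}
\begin{proof}
Here $C=D(q^*)=D^*=0$, and Theorem~\ref{thm:master} applies.
\end{proof}

These rates in $T$ are those of \citet{beyond}. The improvements come in the next two settings, with the same algorithm and the same parameters.

\subsection{Adversarial Constraints Setting}

\begin{theorem}\label{thm:adv}
With probability at least $1-\delta$, whenever $\rho\ge0$, GPD-OPS attains
\[
\sum_{t=1}^Tr_t^\top q_t\ \ge\ \frac{\rho}{L+\rho}\,T\,\OPT_{\ov r}-48\cE,\qquad V_T\le33\iota\cE .
\]
It also has regret at most $48\cE$ against every $q\in\Delta(M)$ such that $\ov G_t^\top q\le0$ for all $t$.
\end{theorem}
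\begin{proof}
Since $D^*=0$, the violation bound and the last claim follow from Theorem~\ref{thm:master}. Let $q$ attain $\OPT_{\ov r}$. As in \citet{germano}, set $\tilde q:=\frac{\rho}{L+\rho}q+\frac{L}{L+\rho}q^\circ$. By convexity, $v_t(\tilde q)\le\frac{\rho L-L\rho}{L+\rho}=0$ for all $t$, so $R_T(\tilde q)\le48\cE$. Finally, $r_t^\top\tilde q\ge\frac{\rho}{L+\rho}r_t^\top q$.
\end{proof}

For a fixed CMDP size and $\OPT_{\ov r}=\Omega(1)$, the reward bound is informative down to $\rho\approx T^{-1/2}$, whereas \citet{germano} need $\rho\gtrsim T^{-1/8}$. The fraction cannot be increased, even against the smaller baseline $\OPT_{\ov r,\ov G}$.

\begin{theorem}\label{thm:lb1}
Fix $L$, $\rho\in(0,L]$, and $\alpha\in(\frac{\rho}{L+\rho},1]$, and let $n:=\lceil L/\rho\rceil+1$. There is $c>0$ with the following property. For every multiple $T$ of $n$ and every algorithm, even with full feedback and known transitions, some instance with one constraint, $n+1$ actions, and margin $\rho$ has
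\[
\E[V_T]\ge cT\qquad\text{or}\qquad\E\Big[\sum_tr_t^\top q_t\Big]\le\alpha T\,\OPT_{\ov r,\ov G}-cT .
\]
\end{theorem}

\subsection{Corrupted Constraints Setting}

When the constraints are close to stationary, GPD-OPS competes with the whole constrained optimum. The rewards remain arbitrary.

\begin{theorem}\label{thm:corr}
With probability at least $1-\delta$, whenever $\ov\rho\ge0$, GPD-OPS attains $V_T\le33\iota\cE+2C$, $V_T^+\le34\iota\cE+9\iota C$, and
\[
R_T\le\begin{cases}48\cE&\text{if }C\le2\cE,\\[2pt] 270\,\iota\,LC/\ov\rho&\text{if }C>2\cE\text{ and }\ov\rho>0 .\end{cases}
\]
If moreover $\rho>0$, then $V_T\le33\iota\cE$ and $R_T(q)\le48\cE+4LD(q)/\rho$ for all $q\in\Delta(M)$. In particular, $R_T\le48\cE+4LC/\rho$.
\end{theorem}

Thus, with a constant margin, the regret is sublinear for $C=T^\gamma$ with any $\gamma<1$, and it is $\tO(\sqrt T)$ for $\gamma\le1/2$. The next result shows that the term $LC/\ov\rho$ is necessary as soon as $C$ exceeds a constant multiple of the allowed violation.

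\begin{theorem}\label{thm:lb2}
Consider an algorithm, even with full feedback and known transitions, such that $\E[V_T]\le\mathcal V$ on all strictly feasible instances with constant rewards and costs. Let $\rho\in(0,L/8]$, and let $n\ge1$ be an integer with $4\mathcal V\le nL\le\rho T$. There is an instance with one constraint, two actions, margin $\rho$, average margin $\ov\rho\in[\rho,2\rho]$, and corruption $C\in[nL,3nL]$ on which
\[
\E[R_T]\ge\frac{nL^2}{4\rho}\ge\frac{LC}{12\ov\rho}.
\]
\end{theorem}

Take $n=\lceil4\mathcal V/L\rceil$ and $\rho=nL/T$, assuming $1\le n\le T/8$. The regret is then at least $LT/4$, although $C\le12\mathcal V+3L$. So no algorithm with $\tO(\sqrt T)$ violation can absorb more than $\tO(\sqrt T)$ corruption without a dependence on the margin. Up to logarithms, this is the threshold in Theorem~\ref{thm:corr}.

\begin{thebibliography}{99}\small
\bibitem[Altman(1999)]{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman and Hall, 1999.
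\bibitem[Balseiro and Gur(2019)]{gur} S.~Balseiro and Y.~Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science}, 2019.
\bibitem[Bernasconi et~al.(2024a)]{notenough} M.~Bernasconi, M.~Castiglioni, and A.~Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575.
\bibitem[Bernasconi et~al.(2024b)]{bpd} M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.
\bibitem[Blum and Mansour(2007)]{blum} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem[Castiglioni et~al.(2022)]{unifying} M.~Castiglioni, A.~Celli, A.~Marchesi, G.~Romano, and N.~Gatti. A unifying framework for online optimization with long-term constraints. arXiv:2209.07454.
\bibitem[Cesa-Bianchi et~al.(2007)]{prod} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
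\bibitem[Dawid et~al.(2011)]{dawid} A.~P. Dawid, S.~de~Rooij, G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk. Insuring against loss of evidence in game-theoretic probability. \emph{Statistics \& Probability Letters}, 2011.
\bibitem[Efroni et~al.(2020)]{efroni} Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
\bibitem[Gaillard et~al.(2014)]{gaillard} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
\bibitem[Germano et~al.(2023)]{germano} J.~Germano, F.~E. Stradi, G.~Genalti, M.~Castiglioni, A.~Marchesi, and N.~Gatti. A best-of-both-worlds algorithm for constrained MDPs with long-term constraints. arXiv:2304.14326.
\bibitem[Immorlica et~al.(2022)]{immorlica} N.~Immorlica, K.~Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{Journal of the ACM}, 2022.
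\bibitem[Jin et~al.(2020)]{jin} C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Mannor et~al.(2009)]{mannor} S.~Mannor, J.~Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 2009.
\bibitem[Neu(2015)]{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Qiu et~al.(2020)]{qiu} S.~Qiu, X.~Wei, Z.~Yang, J.~Ye, and Z.~Wang. Upper confidence primal-dual reinforcement learning for CMDP with adversarial loss. arXiv:2003.00660.
\bibitem[Rosenberg and Mansour(2019)]{rosenberg} A.~Rosenberg and Y.~Mansour. Online convex optimization in adversarial Markov decision processes. \emph{ICML}, 2019.
\bibitem[Sinha and Vaze(2024)]{sinha} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
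\bibitem[Stradi et~al.(2024a)]{policy} F.~E. Stradi, A.~Lunghi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Best-of-both-worlds policy optimization for CMDPs with bandit feedback. arXiv:2410.02269.
\bibitem[Stradi et~al.(2024b)]{nonstat} F.~E. Stradi, A.~Lunghi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372.
\bibitem[Stradi et~al.(2024c)]{hard} F.~E. Stradi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672.
\bibitem[Stradi et~al.(2024d)]{strong} F.~E. Stradi, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. arXiv:2410.02275.
\bibitem[Stradi et~al.(2025)]{beyond} F.~E. Stradi, E.~F. Chiefari, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114.
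\bibitem[Stradi et~al.(2026)]{truly} F.~E. Stradi, K.~Kalupahana, M.~Castiglioni, A.~Marchesi, and N.~Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Yu et~al.(2026a)]{yu} K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480.
\bibitem[Yu et~al.(2026b)]{linear} K.~Yu, H.~Wei, and D.~Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:rel}

\paragraph{Online Learning in MDPs} Adversarial MDPs with unknown transitions were treated by \citet{rosenberg} under full feedback and by \citet{jin} under bandit feedback, the latter using the implicit exploration of \citet{neu}. Our primal player combines the algorithm of \citet{jin} with the time-selection regret of \citet{blum}, through the reduction for experts with confidences in \citet{gaillard}. Lemma~\ref{lem:trans} is a version of the transition error bound of \citet{jin}. We give full proofs because our losses are adaptive and the algorithm needs an explicit value of $\cE$.

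\paragraph{Online Learning in CMDPs} Stochastic constraints are studied by \citet{efroni}, \citet{qiu}, and \citet{hard}, among others. The works closest to ours are \citet{beyond}, which extends the bandit method of \citet{bpd}, and \citet{truly}. Both optimize over an estimated feasible set. Under bandit feedback, different coordinates of the estimate average over different episodes, so the set may exclude a policy that is feasible at every episode. GPD-OPS uses estimates only to set the gate, and never excludes a policy. \citet{truly} do obtain regret $\tO(\sqrt T+C/\rho)$ with a single state when the constraints are fully observed. The violation bounds of \citet{beyond} scale with $\sqrt\tau$ at every prefix $\tau$. Ours take this form after restarts at powers of two, since the bounds behind Theorems~\ref{thm:stoc} and~\ref{thm:adv} add over runs. The method of \citet{policy} avoids convex programs over occupancy measures, which ours does not. \citet{linear} obtain $\tO(\sqrt T)$ bounds without Slater's condition in adversarial linear CMDPs, under full feedback. Switching a multiplier according to the sign of an estimated violation appears in \citet{strong}, where it takes the values $0$ and $(L+1)/\rho$ in a stochastic problem.

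\paragraph{Online Learning with Constraints} Primal-dual best-of-both-worlds methods for general constraints are developed by \citet{unifying} and \citet{notenough}, with bounds that depend on the margin. Exponentially growing multipliers, controlled through the trivial lower bound on the regret, are due to \citet{sinha}. \citet{yu} extend this approach to stochastic constraints under full information, by subtracting from the dual update a term that offsets the primal regret. Our halving step plays the same role. It also resembles setting capital aside at record highs in game-theoretic probability~\citep{dawid}. Line~\ref{line:dual} is the Prod update of \citet{prod}, and the root in Line~\ref{line:gate} is chosen as in defensive forecasting~\citep{vovk}. The proof of Theorem~\ref{thm:lb1} uses rewards that increase and then stop, as in the lower bounds of \citet{gur} and \citet{immorlica} for other baselines. Theorem~\ref{thm:lb2} is a quantitative variant of the two-phase argument of \citet{mannor}.

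\section{Events}\label{app:events}

Let $\cE_1:=L|X|\iota\sqrt{|A|T}$, $\cE_2:=L|X|^3|A|\iota^2$, and $\cA:=L\sqrt{2T\iota}$. Since $|X|\ge L+1\ge2$ and $2^K<96T$,
\begin{equation}\label{eq:const}
\iota\ge11,\quad K+1\le\min\{\iota,8T\},\quad\max\{(m+1)4^K,\,(K+1)|X|^2|A|\}\le e^\iota,\quad\cA\le\cE_1/4 .
\end{equation}
The quantities $\pi_t,s_t,i_t,y_t,\omega_t$ and $p_{t,k}:=p_k(\Lambda_t)$ are $\cF_t$-measurable. Moreover, $\E[I_t\mid\cF_t^+]=q_t$ and $\E[c_t\mid\cF_t]=\ov G_t^\top q_t$.

We use two standard inequalities, each of which fails with probability at most $e^{-\iota}$. By Ville's inequality, a nonnegative supermartingale starting at $1$ stays below $e^\iota$. By the maximal Azuma--Hoeffding inequality, if each of $T$ martingale differences lies conditionally in an interval of length $b$, then all partial sums are at most $b\sqrt{T\iota/2}$. The event $E$ is the intersection of the following events, each required for all values of its free indices.

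\paragraph{Event E1:} \emph{$P\in\cP_t$ for all $t\le T+1$.}

The states reached after successive visits to $(x,a)$ are i.i.d. Bernstein's inequality, applied for each number of visits, gives $|\ov P_t-P|\le\sqrt{2P\beta_t}+\beta_t$ entrywise. Hence $\ov P_t\le(\sqrt P+\sqrt{\beta_t})^2$. If $\sqrt P\ge2\sqrt{\beta_t}$, then $(4-\sqrt2)\sqrt{P\beta_t}\ge5\beta_t$, and so $\ov P_t\ge(\sqrt P-2\sqrt{\beta_t})^2$. Otherwise the required lower bound on $\sqrt{\ov P_t}$ is trivial. Unvisited pairs impose no restriction.

\paragraph{Event E2:} \emph{$\big|\sum_{\tau<t}I_\tau(x,a)(g_{\tau,i}-\ov g_{\tau,i})(x,a)\big|\le\sqrt{2\iota N_t(x,a)}$.}

Call the sum $Z_t$. By Hoeffding's lemma, $\exp(\gamma Z_t-\gamma^2N_t(x,a)/2)$ is a supermartingale for every real $\gamma$. Apply Ville's inequality with $\gamma=\pm\sqrt{2\iota/n}$ for each $n\in[T]$, and use it when $N_t(x,a)=n$.

\paragraph{Event E3:} \emph{$\sum_tq_t(x,a)/N_t^+(x,a)\le3\iota$.}

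A random variable $Z\in[0,1]$ satisfies $\E e^{-Z}\le e^{-\E Z/2}$. Ville's inequality thus gives $\sum_tq_t/N_t^+\le2\sum_tI_t/N_t^++2\iota$ at the pair $(x,a)$. Moreover, $\sum_tI_t/N_t^+\le2+\ln T\le\iota/2$.

\paragraph{Event E4:} \emph{$\sum_t\omega_{t,k}\big(\wh\ell_t-\ell_tq_t/u_t\big)(x,a)\le\iota/\eta$.}

Fix $(x,a)$ and let $Z:=\eta\omega_{t,k}\ell_tI_t/u_t$, where $u_t\ge\wh q_t>0$. Then $\eta\omega_{t,k}\wh\ell_t\le Z/(1+Z)\le\ln(1+Z)$. Therefore $\E[\exp(\eta\omega_{t,k}\wh\ell_t)\mid\cF_t^+]\le\exp(\eta\omega_{t,k}\ell_tq_t/u_t)$, and Ville's inequality applies.

\paragraph{Event E5:} For $j\in[0..K]$, define
\begin{gather*}
Y_t:=\sum_{x,a}I_t(x,a)\Big(1-\frac{\wh q_t(x,a)}{u_t(x,a)+\eta}\Big)\in[0,L],\\
w_j(\Lambda):=\sum_k\min\{1,2^{j-k}\}\,p_k(\Lambda),\qquad b_{t,j}:=w_j(\|\lambda_t\|_1)\lambda_t-w_j(\Lambda_t)y_t .
\end{gather*}
The function $w_j$ is positive and nonincreasing. By \eqref{eq:support}, $\Lambda w_j(\Lambda)\le2^{j+1}$ for $\Lambda\le2^K$, so $\|b_{t,j}\|_1\le2^{j+2}$. The event consists of the following Azuma--Hoeffding bounds:
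\begin{align*}
&\text{(a) }\textstyle\sum_t(Y_t-\E[Y_t\mid\cF_t])\le\cA, &&\text{(b) }\textstyle\sum_tp_{t,k}\,r_t^\top(I_t-q_t)\le\cA,\\
&\text{(c) }\textstyle\sum_tp_{t,k}\big((G_t-\ov G_t)y_t\big)(x,a)\le2^{k+1}\cA/L, &&\text{(d) }\textstyle\max_\tau\sum_{t\le\tau}(g_{t,i}^\top q_t-c_{t,i})\le\cA,\\
&\text{(e) }\textstyle\sum_ts_t(\ov g_{t,i_t}^\top q_t-c_{t,i_t})\le\cA, &&\text{(f) }\textstyle\sum_tb_{t,j}^\top(c_t-\ov G_t^\top q_t)\le2^{j+2}\cA .
\end{align*}
We condition on $\cF_t^+$ in (b) and (d), and on $\cF_t$ elsewhere.

\medskip
By \eqref{eq:const}, Events E1--E5 use at most $40mT|X|^2|A|$ one-sided inequalities, each failing with probability at most $e^{-\iota}$. Hence $E$ has probability at least $1-\delta$. No event refers to a comparator, to $C$, or to a margin, so these may depend on the whole history.

\section{Omitted Proofs of Section~\ref{sec:primal}}\label{app:primal}

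\subsection{Bound on the Transition Error}

\begin{lemma}\label{lem:trans}
Let $d_t(x,a):=\max_{P'\in\cP_t}|q^{P',\pi_t}(x,a)-q_t(x,a)|$. Under E1 and E3, $\sum_t\|d_t\|_1\le14\cE_1+288\cE_2$.
\end{lemma}
\begin{proof}
Fix $t$ and omit it. Every $P'\in\cP$ satisfies $|\sqrt{P'}-\sqrt P|\le4\sqrt\beta$ entrywise. We factor $P'-P=(\sqrt{P'}-\sqrt P)(\sqrt{P'}+\sqrt P)$, and use Cauchy--Schwarz for the second line, to get
\begin{align*}
|(P'-P)(x'|x,a)|&\le\epsilon(x'|x,a):=8\sqrt{P(x'|x,a)\beta(x,a)}+16\beta(x,a),\\
\|(P'-P)(\cdot|x,a)\|_1&\le8\sqrt{|X|\beta(x,a)} .
\end{align*}
Let $q(\cdot|o)$ and $q'(\cdot|o)$ be the visit probabilities of $\pi$ started at the state $o$, under $P$ and $P'$ respectively. Replacing $P'$ by $P$ one layer at a time shows that, for every state $\tilde x$,
\begin{equation}\label{eq:sim}
q'(\tilde x|o)-q(\tilde x|o)=\sum_{x,a,x'}q(x,a|o)\,(P'-P)(x'|x,a)\,q'(\tilde x|x').
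\end{equation}
Hence $q'(\tilde x|o)\le q(\tilde x|o)+\kappa(o)$, where $\kappa(o):=8\sum_{x,a}q(x,a|o)\sqrt{|X|\beta(x,a)}$. Take absolute values in \eqref{eq:sim} with $o=x_0$ and insert this bound. The result does not depend on $P'$. Summing over the non-terminal states $\tilde x$ gives
\[
\|d\|_1\le\sum_{x,a,x'}q(x,a)\,\epsilon(x'|x,a)\,\big(L+|X|\min\{1,\kappa(x')\}\big),
\]
where we also used $q'(\tilde x|x')\le1$.

Let $S:=\sum_{x,a}q(x,a)\beta(x,a)$. The part $16\beta$ of $\epsilon$ contributes at most $32|X|^2S$. Next, Cauchy--Schwarz gives $\kappa(o)^2\le64|X|L\sum_{x,a}q(x,a|o)\beta(x,a)$. Since $\sum_oq(o)q(x,a|o)\le Lq(x,a)$, it follows that $\sum_oq(o)\kappa(o)^2\le64|X|L^2S$. By Cauchy--Schwarz again,
\[
8|X|\sum_{x,a,x'}q(x,a)\sqrt{P(x'|x,a)\beta(x,a)}\,\kappa(x')\le8|X|\sqrt{|X|S}\sqrt{64|X|L^2S}=64L|X|^2S .
\]
For the remaining part we use $\sum_{x'}\sqrt{P(x'|x,a)}\le\sqrt{|X_{h+1}|}$ for $x\in X_h$. Restoring $t$,
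\[
\|d_t\|_1\le8L\sum_{h=0}^{L-1}\sqrt{|X_{h+1}|}\sum_{x\in X_h,a}q_t(x,a)\sqrt{\beta_t(x,a)}+96L|X|^2S_t .
\]
By E3, $\sum_tq_t(x,a)\beta_t(x,a)\le3\iota^2$. Thus $\sum_tS_t\le3|X||A|\iota^2$ and $\sum_t\sum_{x\in X_h,a}q_t\sqrt{\beta_t}\le\iota\sqrt{3|X_h||A|T}$. The claim follows from $\sum_h\sqrt{|X_h||X_{h+1}|}\le|X|$ and $8\sqrt3\le14$.
\end{proof}

\subsection{Weighted Regret}

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
We use only E1, E3, E4, and E5(a), whose derivations hold for any inputs as in the statement. In particular, the conclusion holds on $E$. Fix $k$ and $q$, and write
\[
R^{\mathsf P}_k(q)=\sum_t\omega_{t,k}(\ell_t^\top I_t-\wh\ell_t^\top\wh q_t)+\sum_t\omega_{t,k}\wh\ell_t^\top(\wh q_t-q)+\sum_t\omega_{t,k}(\wh\ell_t-\ell_t)^\top q .
\]
The first sum is at most $\sum_tY_t$, because $\wh q_t\le u_t$. The third is at most $L\iota/\eta$ by E4, because $q_t\le u_t$ under E1.

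For the second sum, let $z^*$ have block $k$ equal to $q$ and all other blocks zero. By E1, $z^*\in\mathcal Z_t$ for all $t$, and by \eqref{eq:const}, $\KL(z^*\|z_1)\le L\ln((K+1)|X|^2|A|)\le L\iota$. The point $z_{t+1}$ is the Bregman projection of $z_te^{-\eta\tilde\ell_t}$ onto $\mathcal Z_{t+1}$. The generalized Pythagorean inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\begin{equation}\label{eq:omd}
\KL(z^*\|z_{t+1})\le\KL(z^*\|z_t)-\eta\langle\tilde\ell_t,z_t-z^*\rangle+\tfrac{\eta^2}2\langle\tilde\ell_t^{\,2},z_t\rangle,
\end{equation}
where squares are entrywise and $\langle\cdot,\cdot\rangle$ also sums over blocks.

Let $\sigma:=\sum_j\omega_{t,j}\theta_{t,j}\in(0,1]$, so that $\sum_j\omega_{t,j}z_{t,j}=\sigma\wh q_t$. Then $\langle\tilde\ell_t,z_t\rangle=\sigma\wh\ell_t^\top\wh q_t+(1-\sigma)\wh\ell_t^\top\wh q_t=\wh\ell_t^\top\wh q_t$, and therefore
\[
\langle\tilde\ell_t,z_t-z^*\rangle=\omega_{t,k}\wh\ell_t^\top(\wh q_t-q).
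\]
Two applications of Jensen's inequality, followed by $\wh q_t\le u_t$, give
\[
\langle\tilde\ell_t^{\,2},z_t\rangle\le\sigma(\wh\ell_t^{\,2})^\top\wh q_t+(1-\sigma)\frac{(\wh\ell_t^\top\wh q_t)^2}L\le(\wh\ell_t^{\,2})^\top\wh q_t\le\sum_{x,a}\frac{I_t(x,a)}{u_t(x,a)+\eta}\le\frac{Y_t}\eta .
\]
Summing \eqref{eq:omd} bounds the second sum by $L\iota/\eta+\frac12\sum_tY_t$.

Finally, $\E[Y_t\mid\cF_t]\le\sum_{x,a}(u_t+\eta-\wh q_t)(x,a)\le2\|d_t\|_1+\eta|X||A|$. By E5(a) and Lemma~\ref{lem:trans},
\[
R_k^{\mathsf P}(q)\le\frac{2L\iota}\eta+\frac32\eta|X||A|T+\frac32\cA+42\cE_1+864\cE_2 .
\]
The first two terms add up to $3.5\sqrt{L|X||A|T\iota}\le\cE_1$, and the third is at most $\cE_1$. The total is at most $45\cE_1+900\cE_2=\cE$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:results}}\label{app:results}

We work on $E$ throughout, except in the proofs of the lower bounds.

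\subsection{Regret at Each Scale}

For $q\in\Delta(M)$, let $\Gamma_t(q):=r_t^\top(q-q_t)-\Lambda_tv_t(q)$.

\begin{lemma}\label{lem:level}
For all $k\in[0..K]$ and $q\in\Delta(M)$, it holds that $\sum_tp_{t,k}\big(\Gamma_t(q)+y_t^\top c_t\big)\le7\cdot2^k\cE$.
\end{lemma}
\begin{proof}
Let $f_t:=G_ty_t-r_t$. Since $\|I_t\|_1=\|q\|_1=L$, we have $\omega_{t,k}\ell_t^\top(I_t-q)=p_{t,k}f_t^\top(I_t-q)/(6\cdot2^k)$. Theorem~\ref{thm:primal} thus gives $\sum_tp_{t,k}f_t^\top(I_t-q)\le6\cdot2^k\cE$. Since $y_t^\top\ov G_t^\top q\le\Lambda_tv_t(q)$,
\[
\Gamma_t(q)+y_t^\top c_t\le f_t^\top(I_t-q)+r_t^\top(I_t-q_t)+\big((G_t-\ov G_t)y_t\big)^\top q .
\]
By E5(b) and E5(c), the last two terms contribute at most $(1+2^{k+1})\cA\le2^k\cE$.
\end{proof}

\subsection{Dynamics of the Lagrange Multipliers}

Let $U:=U_{T+1}=2^{\min\{H,K\}}$. The next lemma allows a different comparator at each scale.

\begin{lemma}\label{lem:sum}
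For all $q^{(0)},\dots,q^{(K)}\in\Delta(M)$,
\[
\sum_t\sum_kp_{t,k}\,\Gamma_t(q^{(k)})\le48\cE-U\cE\big(2+16[H-K]^+\big).
\]
\end{lemma}
\begin{proof}
Let $W'_t:=\|\lambda'_t\|_1+\mu'_t$. Line~\ref{line:dual} gives $y_t^\top c_t=B(W'_t-W_t)$. At a halving, $W'_t-W_{t+1}=W'_t/2>U_t/2$. At all other episodes, $W'_t=W_{t+1}$. The ceilings at successive halvings are $1,2,4,\dots$, capped at $2^K$, so they add up to $U-1+U[H-K]^+$. Since $W_1=1$ and $W_{T+1}>0$,
\[
\sum_ty_t^\top c_t\ge-B+\frac B2\big(U-1+U[H-K]^+\big)=-48\cE+16U\cE\big(1+[H-K]^+\big).
\]
By \eqref{eq:ceiling}, $\Lambda_t\le U$, so $p_{t,k}=0$ whenever $2^k>U$. Summing Lemma~\ref{lem:level} over the remaining scales gives $\sum_t\sum_kp_{t,k}\Gamma_t(q^{(k)})+\sum_ty_t^\top c_t\le14U\cE$. The claim follows by subtraction.
\end{proof}

\subsection{Bound on the Prediction Error}

\begin{lemma}\label{lem:pred}
Let $\varepsilon_t:=\max_i|\wh g_{t,i}^\top\wh q_t-\ov g_{t,i}^\top q_t|$. Then $\sum_t\varepsilon_t\le\cE+4\iota C$.
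\end{lemma}
\begin{proof}
Let $\Xi(x,a):=\sum_{\tau=1}^TI_\tau(x,a)\max_i|\ov g_{\tau,i}-\ov g_i|(x,a)$. A trajectory visits one pair per layer, so $\sum_{x,a}\Xi(x,a)\le C$. By E2, $|\wh g_{t,i}-\ov g_i|\le\sqrt{2\beta_t}+\Xi/N_t^+$ entrywise; at unvisited pairs this is trivial. We decompose
\[
\wh g_{t,i}^\top\wh q_t-\ov g_{t,i}^\top q_t=\wh g_{t,i}^\top(\wh q_t-q_t)+(\wh g_{t,i}-\ov g_i)^\top q_t+(\ov g_i-\ov g_{t,i})^\top q_t .
\]
This gives $\varepsilon_t\le\|d_t\|_1+q_t^\top(\sqrt{2\beta_t}+\Xi/N_t^+)+\xi_t$. By Lemma~\ref{lem:trans}, E3, and Cauchy--Schwarz,
\[
\sum_t\varepsilon_t\le14\cE_1+288\cE_2+\iota\sqrt{6L|X||A|T}+3\iota C+C\le\cE+4\iota C.\qedhere
\]
\end{proof}

\subsection{Analysis with Arbitrary Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:master}]
Apply Lemma~\ref{lem:sum} with the same $q$ at all scales. Since $\Lambda_t\le U$,
\begin{equation}\label{eq:master}
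R_T(q)\le48\cE+U\big(D(q)-2\cE-16\cE[H-K]^+\big).
\end{equation}
This proves (i).

Suppose that $H>K$, so that $U=2^K\ge48T$. Take $q$ with $D(q)=D^*$ in \eqref{eq:master} and use $R_T(q)\ge-LT$. Then
\[
16\cE(H-K)\le D^*-2\cE+\frac{48\cE+LT}{48T}\le D^*,
\]
which proves the bound on $H$.

The multiplier $\lambda_{t,i}$ starts at $1/(m+1)$, never exceeds $2^K$, and is halved $H$ times. By \eqref{eq:const}, for every $\tau$,
\[
\sum_{t\le\tau}\ln\Big(1+\frac{c_{t,i}}B\Big)\le\ln(m+1)+(K+H)\ln2\le\iota+\frac{D^*}{16\cE}.
\]
The same holds for $\mu_t$, with $s_tc_{t,i_t}$ in place of $c_{t,i}$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $TL^2/B\le\cE/32$. Hence
\begin{equation}\label{eq:costs}
\max\Big\{\sum_{t\le\tau}c_{t,i},\ \sum_{t\le\tau}s_tc_{t,i_t}\Big\}\le32\iota\cE+2D^*+\frac{\cE}{32}.
\end{equation}
Together with E5(d), this proves (ii).

For (iii), note that $\phi_t(s_t)=\wh g_{t,i_t}^\top\wh q_t$ is within $\varepsilon_t$ of both $v_t(q_t)$ and $\ov g_{t,i_t}^\top q_t$. By \eqref{eq:gate},
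\[
[v_t(q_t)]^+\le s_t\phi_t(s_t)+\varepsilon_t\le s_t\ov g_{t,i_t}^\top q_t+2\varepsilon_t .
\]
We sum over $t$ and use E5(e), \eqref{eq:costs}, and Lemma~\ref{lem:pred}. This gives $V_T^+\le33\iota\cE+2D^*+2\cE+8\iota C$, which implies (iii).
\end{proof}

\subsection{Analysis with Corrupted Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
The violation bounds and the case $C\le2\cE$ follow from Theorem~\ref{thm:master} and \eqref{eq:xi}. Two regret bounds remain.

\paragraph{Case $\rho>0$} Choose $j\ge0$ with $L/\rho\le2^j<2L/\rho$, and fix $q\in\Delta(M)$. Let $q^{(k)}:=q$ for $k\le j$ and $q^{(k)}:=q^\circ$ for $k>j$. Suppose that $p_{t,k}>0$, and recall \eqref{eq:support}. If $k\le j$, then $\Lambda_t\le4L/\rho$. If $k>j$, then $\Lambda_t\rho\ge L$, so $\Gamma_t(q^\circ)\ge L-r_t^\top q_t$. In both cases,
\[
r_t^\top(q-q_t)\le\Gamma_t(q^{(k)})+\frac{4L}\rho[v_t(q)]^+ .
\]
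Multiply by $p_{t,k}$ and sum over $t$ and $k$. Lemma~\ref{lem:sum} gives $R_T(q)\le48\cE+4LD(q)/\rho$.

\paragraph{Case $\ov\rho>0$ and $C>2\cE$} Now even $\ov q^\circ$ may be infeasible when the multipliers are large, so we discount the large scales. Let
\[
j:=\min\{K,\lceil\log_2(2L/\ov\rho)\rceil\},\qquad J:=2^j<4L/\ov\rho,\qquad\gamma_k:=\min\{1,2^{j-k}\},
\]
and write $w:=w_j=\sum_k\gamma_kp_k$. Let $q^{(k)}:=q^*$ for $k\le j$ and $q^{(k)}:=\ov q^\circ$ for $k>j$. We claim that, whenever $p_{t,k}>0$,
\begin{equation}\label{eq:pointwise}
r_t^\top(q^*-q_t)\le\gamma_k\Gamma_t(q^{(k)})+2J\xi_t .
\end{equation}
For $k\le j$, this holds because $\Lambda_t\le2J$ and $v_t(q^*)\le\xi_t$. For $k>j$, we have $j<K$, and thus $J\ge2L/\ov\rho$. Moreover, $J/2\le\gamma_k\Lambda_t\le2J$ by \eqref{eq:support}. By \eqref{eq:xi}, the right-hand side of \eqref{eq:pointwise} is then at least $-r_t^\top q_t+J\ov\rho/2\ge L-r_t^\top q_t$, as required.

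Multiply \eqref{eq:pointwise} by $p_{t,k}$ and sum. Lemma~\ref{lem:level} and $\gamma_k2^k\le J$ give
\begin{equation}\label{eq:disc}
R_T\le2JC+7(K+1)J\cE-\sum_tw(\Lambda_t)y_t^\top c_t .
\end{equation}
To bound the last sum, we write $w(\Lambda_t)y_t=w(\|\lambda_t\|_1)\lambda_t-b_{t,j}$ and treat the two parts in turn.

The function $\psi(x):=\int_0^xw$ is increasing and concave. Since $\|\lambda_{t+1}\|_1\le\|\lambda_t\|_1+\lambda_t^\top c_t/B$,
\[
\psi(\|\lambda_{t+1}\|_1)-\psi(\|\lambda_t\|_1)\le w(\|\lambda_t\|_1)\lambda_t^\top c_t/B .
\]
As $\psi\ge0$ and $\psi(\|\lambda_1\|_1)\le1$, summing gives $\sum_tw(\|\lambda_t\|_1)\lambda_t^\top c_t\ge-B$.

For the second part,
\[
b_{t,j}=\big(w(\|\lambda_t\|_1)-w(\Lambda_t)\big)\lambda_t-w(\Lambda_t)s_t\mu_t\mathbf e_{i_t}
\]
is the difference of two nonnegative vectors, each of $\ell_1$-norm at most $2J$. If $s_t>0$, then $\phi_t(s_t)\ge0$ by \eqref{eq:gate}, so $\ov g_{t,i_t}^\top q_t\ge-\varepsilon_t$. Therefore $b_{t,j}^\top\ov G_t^\top q_t\le2J([v_t(q_t)]^++\varepsilon_t)$. By E5(f), the bound on $V_T^+$, and Lemma~\ref{lem:pred},
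\[
\sum_tb_{t,j}^\top c_t\le4J\cA+2J\Big(V_T^++\sum_t\varepsilon_t\Big)\le J\big(\cE+70\iota\cE+26\iota C\big).
\]
We substitute both estimates in \eqref{eq:disc}, and use \eqref{eq:const} and $J\ge1$:
\[
R_T\le J\big((77\iota+33)\cE+(26\iota+2)C\big)\le J\iota(81\cE+27C).
\]
Since $\cE<C/2$ and $J<4L/\ov\rho$, this is at most $270\,\iota LC/\ov\rho$.
\end{proof}

\subsection{Lower Bounds}

Both constructions have one state per layer and deterministic rewards and costs, which are the same in all layers. Let $\varrho:=\rho/L$. The \emph{frequency} of an action $a$ at episode $t$ is $\frac1L\sum_xq_t(x,a)$.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $\alpha_0:=\varrho/(1+\varrho)$ and $\epsilon:=(\alpha-\alpha_0)/4\le1/4$. The actions are $a_0,\dots,a_n$, and the episodes are split into $n$ consecutive blocks of equal length. In block $j$, action $a_j$ costs $1$ and all other actions cost $-\varrho$. The margin is exactly $\rho$, attained by $a_0$. Every action is feasible on average, because $(n-1)\varrho\ge1$. We define $n$ instances with these costs. In instance $l$, action $a_j$ has reward $\epsilon^{n-j}$ during block $j$, for each $j\le l$. All other rewards are zero.

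Let $f_j$ be the expected frequency of $a_j$, averaged over block $j$, in instance $n$. It is the same in every instance $l\ge j$, since these instances agree until the end of block $j$. If $f_j\ge\alpha_0+\epsilon$ for all $j$, then in instance $n$
\[
\E[V_T]=\frac{LT}n\sum_j\big((1+\varrho)f_j-\varrho\big)\ge\epsilon LT .
\]
Otherwise, $f_l<\alpha_0+\epsilon$ for some $l$. In instance $l$, always playing $a_l$ shows that $T\,\OPT_{\ov r,\ov G}\ge Q:=LT\epsilon^{n-l}/n$. The expected reward of the learner is at most
\[
Q(f_l+\epsilon+\epsilon^2+\cdots)\le Q(\alpha_0+3\epsilon)=\alpha Q-\epsilon Q .
\]
The claim holds with $c:=L\epsilon^n/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
In the first instance, action $a_0$ always has reward $0$ and cost $-\varrho$, and action $a_1$ always has reward $1$ and cost $\varrho$. Let $f_t$ be the expected frequency of $a_1$ at episode $t$. Then $\rho\sum_t(2f_t-1)=\E[V_T]\le\mathcal V\le nL/4$, so
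\[
\sum_tf_t\le\frac T2+\frac n{8\varrho}.
\]
The second instance is identical, except that both actions cost $-1$ in the last $n$ episodes. Note that $n\le\varrho T\le T/8$. This instance has margin $\rho$, and
\[
\ov\rho=\rho\Big(1-\frac nT\Big)+\frac{nL}T\in[\rho,2\rho],\qquad C=2nL\Big(1-\frac nT\Big)(1+\varrho)\in[nL,3nL].
\]
The learner behaves as before during the first $T-n$ episodes. Since $n\le n/(8\varrho)$, its expected reward is at most $L(T/2+n/(4\varrho))$.

Consider the policy that plays $a_1$ with probability $\frac12+\frac n{2\varrho T}\le1$. Its total cost is $L\big((T-n)n/T-n\big)\le0$, so it is feasible on average. Its total reward is $L(T/2+n/(2\varrho))$. Hence $\E[R_T]\ge Ln/(4\varrho)=nL^2/(4\rho)$. The last inequality of the statement follows from $C\le3nL$ and $\ov\rho\ge\rho$.
\end{proof}

\end{document}
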